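# Nonconvex test sets in the duality between local strong convexity and local Lipschitz continuity of the gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goebel and Rockafellar characterized local Lipschitz continuity of the gradient of a convex function $f$ on $\mathbb R^n$ by a strong subgradient inequality for $f^*$, tested on the compact sets on which $\partial f^*$ has a bounded selection. We determine how regular these sets can be taken to be. Images of simplices under $C^1$ diffeomorphisms suffice. For $n\ge2$, convex sets do not suffice, and neither do their images under $C^{1,\omega}$ diffeomorphisms, for any fixed modulus $\omega$. Convex test sets force $\nabla f$ to be pointwise Lipschitz on $\operatorname{int}\operatorname{dom}f$, but for $n\ge 2$ they allow local Lipschitz continuity to fail on a set of positive measure.

**Keywords.** Convex functions, Fenchel conjugate, local strong convexity, calmness, bounded selections, prox-regular sets.

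## 1 Introduction

Essential differentiability of a convex function $f$ can be read off from the behavior of $f^*$ on convex sets: it amounts to strict convexity of $f^*$ on the convex subsets of $\operatorname{dom}\partial f^*$. (See [10], and [2] for recent work on strict convexity.) Goebel and Rockafellar [7] found the corresponding criterion for local Lipschitz continuity of $\nabla f$. It asks for a strong subgradient inequality on each compact set on which $\partial f^*$ has a bounded selection. On a convex set, this inequality just means strong convexity. They stress that nonconvex sets are included, but do not settle whether such sets are needed.

We show that they are needed in every dimension $n\ge2$, and we find the threshold of regularity. It is enough to test on $C^1$ images of simplices (Theorem 4.1). It is not enough to test on all convex sets, all prox-regular sets, and all $C^{1,\omega}$ images of convex sets together, whichever modulus $\omega$ is prescribed. This is so even when $f$ is finite and $C^1$ and $\operatorname{dom}\partial f^*$ is closed and convex. Convex test sets do give a pointwise Lipschitz estimate for $\nabla f$ throughout $\operatorname{int}\operatorname{dom}f$ (Theorem 4.4).

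The proof also yields a criterion in terms of ordinary Hessians of $f^*$. We use it to remove a hypothesis from [7, Corollary 4.3], and to describe the possible restrictions of $f^*$ to compact convex subsets of $\operatorname{dom}\partial f^*$ when $\nabla f$ is locally Lipschitz.

Other characterizations of Lipschitz behavior of an inverse subdifferential use quadratic growth that is uniform over nearby points of its graph [1, 4], or generalized second derivatives [11]. To our knowledge, none of them addresses the shape of the test sets. The difficulty is that the constant in the test may depend arbitrarily on the set.

## 2 Background

Throughout, $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous (lsc), and convex. We write $g=f^*$ and $D=\operatorname{dom}g$, and $\mathbb B$ is the closed unit ball. The mapping $\partial g$ is the inverse of $\partial f$. It has closed graph, is nonempty-valued on $\operatorname{ri}D$, and is locally bounded on $\operatorname{int}D$. Essential differentiability of $f$ is equivalent to $\partial f$ being at most single-valued, and then $\operatorname{dom}\partial f=\operatorname{int}\operatorname{dom}f$; see [10]. The property under study is

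**(L)** $f$ is essentially differentiable, with $\nabla f$ locally Lipschitz on $\operatorname{int}\operatorname{dom}f$.

Call a compact set $K$ *admissible* if some compact set $K'$ meets $\partial g(y)$ for every $y\in K$. We say that $g$ *passes the test on* $K$ if for each such $K'$ there is $\sigma>0$ with
$$g(y')\ge g(y)+x\cdot(y'-y)+\tfrac12\sigma|y'-y|^2\tag{1}$$
for all $y,y'\in K$ and $x\in\partial g(y)\cap K'$. If $K$ is not admissible, the test is passed vacuously. By [7, Theorem 4.1], these three statements are equivalent:

- (L) holds;
- $g$ passes the test on every compact set;
- for each compact $S\subset\operatorname{gph}\partial f$ there is $\rho$ with $|y-y'|\le\rho|x-x'|$ for all $(x,y),(x',y')\in S$.

The function $g$ is *strongly convex* with constant $\sigma>0$ on a convex set $K\subset D$ if $g-\frac12\sigma|\cdot|^2$ is convex on $K$. Then (1) holds on $K$ for all subgradients. For convex admissible $K$, passing the test is equivalent to strong convexity on $K$ [7, Proposition 4.2].

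For essentially differentiable $f$, the gradient is *calm*, or pointwise Lipschitz, at $\bar x$ if $|\nabla f(x)-\nabla f(\bar x)|=O(|x-\bar x|)$ as $x\to\bar x$. The *singular set* of $f$ consists of the points of $\operatorname{int}\operatorname{dom}f$ having no neighborhood on which $\nabla f$ is Lipschitz.

Translating $g$ adds a linear function to $f$. If the affine hull of $D$ is a subspace $V$, then $f$ is constant along $V^\perp$ and $\partial g=\partial(g|_V)+V^\perp$. In proving general statements we may therefore work in $V$ and assume that $\operatorname{int}D\ne\emptyset$, the case $V=\{0\}$ being trivial. Derivatives of $g$ are always understood relative to the affine hull of $D$.

We call $g$ *twice differentiable* at $y\in\operatorname{ri}D$ if it has a second-order Taylor expansion there, and denote the Hessian in that expansion by $Hg(y)$. This happens almost everywhere. The distributional Hessian is a positive semidefinite matrix measure whose absolutely continuous part has density $Hg$ [5, Sections 6.3–6.4]. We will use two facts.

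**(H1)** If $K\subset D$ is convex with nonempty interior and $Hg\succeq\sigma I$ almost everywhere in $\operatorname{int}K$, then $g$ is strongly convex on $K$ with constant $\sigma$.

**(H2)** If (1) holds for all $y,y'\in K$, with one subgradient $x$ for each $y$, then $Hg\succeq\sigma I$ at every point of twice differentiability in $\operatorname{int}K$.

For (H1), the description of the distributional Hessian gives strong convexity on $\operatorname{int}K$, and continuity along segments [10, Theorem 7.5] extends it to $K$. For (H2), insert the Taylor expansion in (1).

## 3 Examples

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We call a compact set $K$ *$\omega$-convex* if, for some $A\ge0$,
$$\operatorname{dist}\Big(\frac{y+y'}2,K\Big)\le A\,|y-y'|\,\omega(|y-y'|)\qquad\text{for all }y,y'\in K.\tag{2}$$
Compact convex sets have this property. By the mean value inequality, so does the image of such a set under a $C^1$ diffeomorphism of $\mathbb R^n$ whose derivative has modulus of continuity $O(\omega)$ on the set. Compact prox-regular sets, that is, sets of positive reach, satisfy (2) with $\omega(s)=s$, and hence with every modulus. This follows from [6, Theorem 4.8(7)], applied at the projection of the midpoint.

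A *curved simplex* is the image of a simplex, of any dimension, under a $C^1$ diffeomorphism of $\mathbb R^n$. Each curved simplex is $\omega$-convex for some $\omega$ depending on it.

The first example shows that convex test sets are insufficient even for semialgebraic functions. The use of a square root inside a maximum comes from Rockafellar's example of a nonconvex subdifferential domain [10, p. 218]; see also [9].

**Example 3.1** On $Q=[-\delta,\delta]^2\times[0,\delta]$, put $P(y)=y_2-y_1^2$, $g_0(y)=y_1^2+y_2^2+|y|^4$, and
$$g_1=g_0+y_3^2-\sqrt{y_3},\qquad g_2=g_0+y_3^2-\tfrac14P^2,\qquad g_3=g_0+y_1^{10}-y_3-\tfrac12P^2 .$$
For small $\delta$, the functions $g_1,g_2$ are strongly convex on $Q$, and $g_3-|y|^4$ is convex on $Q$. Thus $g_3$ is convex, and is strongly convex near each point other than $0$. Let $g=\max\{g_1,g_2,g_3\}$ on $Q$ and $g=\infty$ elsewhere. Then $f=g^*$ is finite and semialgebraic.

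*Property (L) fails.* For small $\tau>0$ we have $g=g_3$ near $y=(\tau,\tau^2,\tau^{11})$. At this point $\partial^2g/\partial y_3^2=4|y|^2+8y_3^2$, which tends to $0$ with $\tau$. The origin together with small closed balls around a sequence of such points, with $\tau\to0$, is an admissible set. By (H2), $g$ fails the test on it.

*The test is passed on every convex admissible $K$.* Let
$$T=\{y\in Q\mid g_3(y)\ge g_2(y)\}=\{y\in Q\mid y_3+y_3^2+\tfrac14P(y)^2\le y_1^{10}\}.$$
Suppose that nonzero points $y\in K\cap T$ accumulate at $0$. Then $0\in K$, so $z=y/2\in K$. With $\tau=|y_1|>0$ we have
$$P(z)=\tfrac14\tau^2+O(\tau^5),\qquad \sqrt{z_3}\le\tau^5 .$$
Hence $g_1(z)>g_2(z)>g_3(z)$ for small $\tau$. If $z_3=0$, then $\partial g(z)$ is empty. Otherwise its only element has third component at most $O(1)-1/(2\tau^5)$. This contradicts admissibility.

Consequently $g=\max\{g_1,g_2\}$ on the part of $K$ near $0$. So $g$ is strongly convex near each point of $K$, relative to $K$. Compactness provides a common constant, and $g$ is strongly convex on $K$.

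The next example gives the general lower bound. It places steep increments of a derivative on very short intervals, a familiar device in one variable; see [7, Example 3.3] and [3, Example A.2]. The new feature is a pair of barriers around each increment. They prevent a regular admissible set from meeting infinitely many increments.

**Example 3.2** Let $\omega$ be a modulus, and let $F\subset\mathbb R$ be nonempty, compact, and nowhere dense. We construct a $C^1$ convex function $f:\mathbb R^2\to\mathbb R$ such that:

(i) $\operatorname{dom}\partial g=D=\mathbb R\times[0,\infty)$;

(ii) the singular set of $f$ is $F\times(-\infty,0]$, and on no neighborhood of a singular point does $\nabla f$ have modulus of continuity $O(\omega)$, or derivatives in $L^p$ for any $p>1$;

(iii) $g$ passes the test on every finite union of $\omega$-convex sets.

*Construction.* For $w>0$ let
$$\Psi(x,w)=\frac12\int_{-1}^1(x+ws)_+\,ds=\begin{cases}(x+w)^2/(4w)&\text{if }|x|\le w,\\ x_+&\text{if }|x|\ge w.\end{cases}$$
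This function is jointly convex. Its gradient is $(q,q(1-q))$, where $q$ is the point of $[0,1]$ nearest to $(x+w)/(2w)$. Suppose $w(t)$ is convex, is bounded below by a positive number, and has a bounded Lipschitz derivative. Then $\Psi(x-c,w(t))$ is convex in $(x,t)$ and has the globally Lipschitz gradient
$$\big(q,\ q(1-q)w'(t)\big).\tag{3}$$
The widths $w(t)$ will be built from $N(t,a)=a+\Psi(t-a,a)$, with $a>0$. This equals $a$ for $t\le0$ and $t$ for $t\ge2a$, and its slope lies in $[0,1]$.

Since $F$ is nowhere dense, there is a bounded sequence of distinct points $c_k\notin F$ whose set of cluster points is $F$. Choose $\frac12\ge w_1\ge w_2\ge\dots>0$ so that the intervals $I_k=[c_k-3w_k,c_k+3w_k]$ are disjoint from one another and from $F$. Let $J$ be a compact interval containing them all. Put
$$v_k(t)=\tfrac12w_kN(1+t/k,\tfrac14).$$
This is constant for $t\le-k$ and has slope $w_k/(2k)$ for $t\ge-k/2$. Define
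$$\begin{aligned}
G_k(x,t)&=\beta_k\Psi(x-c_k+2w_k,v_k(t))+2\beta_k\Psi(x-c_k-2w_k,v_k(t)),\\
S_k(x,t)&=b_k\Psi(x-c_k,w_kN(t,a_k)),\\
\tilde S_k(x,t)&=b_k\Psi(x-c_k,w_kN(t,\tau_k)).
\end{aligned}$$
The positive parameters are chosen in the following order.

1. Take $\beta_k\le1$ with $\beta_{k+1}\le\beta_k/100$ and $\omega(5\beta_k)\le w_k/k^2$, so small that $\nabla G_k$ is $2^{-k}$-Lipschitz.
2. Set $\tau_k=\beta_kw_k/k^2$. These numbers decrease, and $\tau_k\le\beta_k/2$.
3. Take $b_k\le\tau_k/100$ so small that $\nabla\tilde S_k$ is $2^{-k}$-Lipschitz.
4. Take $a_k\le\tau_k$ so small that $\ell_k=2w_ka_k$ satisfies $\omega(\ell_k)\le b_k/k$ and $\ell_k\le b_k^k$.

Now let
$$f(x,t)=\tfrac12\operatorname{dist}(x,J)^2+\tfrac12t_+^2+\sum_{k\ge1}\big(G_k(x,t)+S_k(x,t)\big).$$
The series converges locally uniformly and the series of gradients converges uniformly. Hence $f$ is convex and $C^1$. By (3), $f_t\ge t_+$.

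For $t\le1$, all widths with index $k$ are at most $w_k$. The quantities $q$ belonging to the three terms of $G_k+S_k$ therefore rise from $0$ to $1$ within the left, middle, and right thirds of $I_k$. Call them $q^-,q^0,q^+$, respectively. With $m_k=\sum_{c_l<c_k}(3\beta_l+b_l)$, we have
$$f_x(x,t)=m_k+\beta_kq^-+b_kq^0+2\beta_kq^+\qquad(x\in I_k,\ t\le1).\tag{4}$$
The functions $S_k$ and $\tilde S_k$ agree outside the closed set
$$P_k=[c_k-w_k,c_k+w_k]\times(-\infty,2\tau_k].$$
From (3) and (4),
$$\nabla f(P_k)\subset[m_k+\beta_k,\ m_k+\beta_k+b_k]\times[0,3\tau_k].\tag{5}$$
Let $f^{(k_0)}$ be obtained from $f$ by replacing $S_k$ with $\tilde S_k$ for all $k\ge k_0$. It is convex and has a globally Lipschitz gradient. At each point outside $\bigcup_{k\ge k_0}P_k$, it has the same value and gradient as $f$.

*Proof of (i).* Replace each width in $f$ by its minimum value and omit $\frac12t_+^2$. This gives a $C^1$ function $\varphi(x)$ whose derivative is onto $\mathbb R$. Each $x$ lies in at most one $I_k$, so $\nabla f(x,t)=(\varphi'(x),0)$ for all sufficiently negative $t$. The range of $\nabla f$ thus contains $\mathbb R\times\{0\}$. It also contains points with arbitrarily large second coordinate. Since $f$ is nondecreasing in $t$, the convex set $D$ lies in the closed upper half-plane, and so equals it. Its interior is contained in $\operatorname{dom}\partial g$, which proves (i).

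*Proof of (ii).* A point outside $F\times(-\infty,0]$ has a neighborhood meeting only finitely many $P_k$. There $f$ coincides with some $f^{(k_0)}$, so the point is not singular.

For each $t\le0$, the function $f_x(\cdot,t)$ increases linearly by $b_k$ across the interval of length $\ell_k$ centered at $c_k$. These intervals accumulate at every point of $F$. Moreover,
$$\frac{b_k}{\omega(\ell_k)}\ge k,\qquad \ell_k\Big(\frac{b_k}{\ell_k}\Big)^p\ge b_k^{\,p-k(p-1)}\to\infty\quad(p>1).$$
This proves the remaining assertions.

*Proof of (iii).* We first show that an admissible $\omega$-convex set $K$ meets only finitely many of the sets $\nabla f(P_k)$. Let $K'$ witness admissibility, and let $A$ be as in (2). Suppose that $y^k\in K\cap\nabla f(P_k)$ for infinitely many $k$. We may assume that $c_k$ converges along these indices, necessarily to a point of $F$.

Take two such indices $k,j$ with $c_k<c_j$. Let $i$ be the least positive integer with $c_i\in[c_k,c_j]$. Then $i\le\min\{j,k\}$, and $i\to\infty$ as $j,k\to\infty$. Note that
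$$b_i+\sum_{l>i}(3\beta_l+b_l)\le\beta_i/10 .$$
By (5), the pair $(y_1^k-m_i,\ y_1^j-m_i)$ differs by at most $\beta_i/10$ in each entry from
$$(0,\beta_i)\ \text{ if }i=j,\qquad(\beta_i,3\beta_i)\ \text{ if }i=k,\qquad(0,3\beta_i)\ \text{ otherwise}.$$
Also $y_2^k,y_2^j\in[0,3\tau_i]$, so $|y^k-y^j|\le5\beta_i$. By (2), some $z\in K$ lies within $5A\beta_i\omega(5\beta_i)\le5A\tau_i$ of the midpoint of $y^k$ and $y^j$. For large $i$ this distance is at most $\beta_i/10$, and hence
$$\frac{z_1-m_i}{\beta_i}\in[0.3,\,0.7]\cup[1.3,\,2.2],\qquad z_2\le(3+5A)\tau_i.\tag{6}$$

Write $z=\nabla f(x,t)$ with $(x,t)\in K'$. For large $i$ we have $-i/2\le t\le z_2\le1$. Monotonicity of $f_x(\cdot,t)$, together with (4) and (6), shows that $x\in I_i$ and that either $q^-\in[0.3,0.7]$ or $q^+\in[0.14,0.6]$. In both cases the corresponding product $q(1-q)$ exceeds $1/10$. All terms contribute nonnegatively to $f_t$, so (3) gives
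$$z_2\ge\frac{\beta_i}{10}\cdot\frac{w_i}{2i}=\frac{i\tau_i}{20}.$$
For large $i$ this contradicts (6).

Now let $K$ be an admissible finite union of $\omega$-convex sets. Each piece is admissible, so $K$ misses $\nabla f(P_k)$ for all $k\ge k_0$, for some $k_0$. Let $\tilde g$ be the conjugate of $f^{(k_0)}$. It is strongly convex, because $\nabla f^{(k_0)}$ is globally Lipschitz. If $y\in K$ and $u\in\partial g(y)$, then $u\notin\bigcup_{k\ge k_0}P_k$. Thus $f^{(k_0)}(u)=f(u)$ and $\nabla f^{(k_0)}(u)=y$. It follows that $\tilde g(y)=g(y)$ and $u\in\partial\tilde g(y)$. Inequality (1) for $\tilde g$ therefore gives (1) for $g$ on $K$. ∎

## 4 Main results

**Theorem 4.1** *Let $f$ be proper, lsc, and convex on $\mathbb R^n$, and let $g=f^*$. These conditions are equivalent:*

(a) *$f$ has property* (L);

(b) *$g$ passes the test on every curved simplex;*

(c) *for every $R>0$ there is $\sigma>0$ such that $Hg(y)\succeq\sigma I$ whenever $g$ is twice differentiable at $y\in\operatorname{ri}D$, with $|y|\le R$ and $|\nabla g(y)|\le R$.*

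The proof rests on two lemmas. Assume $\operatorname{int}D\ne\emptyset$, and fix any ball $B=y_*+2r\mathbb B\subset\operatorname{int}D$ with $r>0$. To a pair $(\bar y,\bar x)\in\operatorname{gph}\partial g$ associate
$$h(y)=g(y)-g(\bar y)-\bar x\cdot(y-\bar y)\ge0,\qquad M=\max_Bh.$$
Since $g$ is bounded below on bounded sets, $M$ stays bounded when the pair does.

The first lemma says how far a point must be moved toward $B$ to control its subgradients.

**Lemma 4.2** *Let $y=(1-\lambda)u+\lambda b$, where $u\in D$, $|b-y_*|\le r$, $0<\lambda\le1$, and $(1-\lambda)h(u)\le\lambda$. Then $y\in\operatorname{int}D$, and $|x-\bar x|\le(1+M)/r$ for every $x\in\partial g(y)$.*

**Proof.** The ball $y+\lambda r\mathbb B$ lies in $(1-\lambda)u+\lambda B$, where $0\le h\le\lambda(1+M)$ by convexity. Since $x-\bar x\in\partial h(y)$, we get $\lambda r|x-\bar x|\le\lambda(1+M)$. ∎

The second produces a single convex admissible set that controls $\partial f$ at $\bar x$.

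**Lemma 4.3** *There is a compact convex set $K(\bar y,\bar x)\subset\operatorname{con}((\bar y+\mathbb B)\cup B)$ with nonempty interior, at each point of which $g$ has a subgradient within $(1+M)/r$ of $\bar x$, and which has the following property. If $g$ is strongly convex on it with constant $\sigma$, then*
$$|y-\bar y|\le\kappa^2|x-\bar x|\quad\text{whenever }y\in\partial f(x)\text{ and }|x-\bar x|<\kappa^{-2},\tag{7}$$
*where $\kappa=1+|\bar y-y_*|+\sqrt{2(1+M)/\sigma}$.*

**Proof.** Consider the compact convex sets
$$E=\{(u,\alpha)\mid |u-\bar y|\le1,\ h(u)\le\alpha\le1\},\qquad E'=(y_*+r\mathbb B)\times\{-1\},$$
and define
$$K=K(\bar y,\bar x)=\{y\mid(y,\alpha)\in\operatorname{con}(E\cup E')\text{ for some }\alpha\le0\}.$$
This set is compact and convex, and contains $\bar y$ and $y_*+r\mathbb B$. Each $y\in K$ has the form in Lemma 4.2, except that $\lambda$ may vanish. In that case $h(y)=0$, so $\bar x\in\partial g(y)$. This proves the assertion about subgradients.

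Suppose $g$ is strongly convex on $K$ with constant $\sigma$. Then $h\ge\frac12\sigma|\cdot-\bar y|^2$ on $K$. Let $|u-\bar y|\le1$, and suppose that $\lambda=h(u)\le1$. The point $z=(1-\lambda)u+\lambda y_*$ belongs to $K$, and $h(z)\le\lambda(1+M)$. Therefore
$$|u-\bar y|\le\lambda|u-y_*|+|z-\bar y|\le\kappa\sqrt{h(u)}.$$
The resulting bound on $|u-\bar y|$ also holds if $h(u)>1$, since $\kappa\ge1$. By convexity,
$$h(u)\ge\kappa^{-2}\min\{|u-\bar y|^2,|u-\bar y|\}\qquad\text{for all }u\in\mathbb R^n.$$
The last step is the usual passage from growth to calmness; compare [1]. If $y\in\partial f(x)$, then $x-\bar x\in\partial h(y)$, so $h(y)\le|x-\bar x|\,|y-\bar y|$. Thus $\min\{|y-\bar y|,1\}\le\kappa^2|x-\bar x|$, which gives (7). ∎

**Proof of Theorem 4.1.** We assume $\operatorname{int}D\ne\emptyset$. The implication (a) $\Rightarrow$ (b) is contained in [7, Theorem 4.1].

(b) $\Rightarrow$ (c): Suppose (c) fails. Then there are points $y_k\in\operatorname{int}D$, with $x_k=\nabla g(y_k)$, such that $(y_k,x_k)\to(\bar y,\bar x)\in\operatorname{gph}\partial g$ and the least eigenvalue of $Hg(y_k)$ tends to $0$. By (H2), it suffices to find an admissible curved simplex whose interior contains $y_k$ for infinitely many $k$.

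If $\bar y\in\operatorname{int}D$, a small simplex around $\bar y$ will do. If $n=1$ and $\bar y$ is an endpoint of $D$, take the segment from $\bar y$ to $y_1$, which is admissible by monotonicity of $\partial g$. In the remaining case, $n\ge2$, and after a translation $\bar y=0\notin\operatorname{int}D$.

*Step 1: coordinates.* Pass to a subsequence with $y_k/|y_k|\to v$. Choose the ball $B$ with $y_*\notin\mathbb Rv$, and a linear functional $\xi$ with $\xi(v)=1$ and $\xi(y_*)=0$. Choose a basis $b_1,\dots,b_{n-1}$ of $\ker\xi$ within distance $r/2$ of $y_*$. Let $T$ be the convex hull of this basis and $\bar b$ its barycenter.

Put $t_k=\xi(y_k)$. Passing to a further subsequence, assume $0<t_{k+1}\le t_k/2$. Since $y_k/t_k\to v$,
$$s_k=\frac{y_k-y_{k+1}}{t_k-t_{k+1}}\to v .$$
Choose positive $\delta_k\to0$ with $\delta_k\ge|x_k-x_{k+1}|\,|s_k|$. After discarding finitely many terms, we have $t_1\le\frac12$, $\delta_k\le1$, and $|y_k|\le r/2$.

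*Step 2: a polygonal curve with bounded subgradients.* For $t\in[t_{k+1},t_k]$ set
$$u(t)=y_k+(t-t_k)s_k,\qquad\lambda(t)=\delta_k\min\{t-t_{k+1},\,t_k-t\}.$$
Set also $u(0)=0$ and $\lambda(0)=0$, and define $\gamma_0(t)=u(t)+\lambda(t)y_*$. Then $\gamma_0(t_k)=y_k$ and $\xi(\gamma_0(t))=t$. The slopes of $\gamma_0$ tend to $v$ as $t\searrow0$.

Let $h_k$ be the function $h$ associated with $(y_k,x_k)$. We have
$$h_k(y_{k+1})+h_{k+1}(y_k)=(x_k-x_{k+1})\cdot(y_k-y_{k+1})\le\delta_k(t_k-t_{k+1}).$$
Both terms on the left are nonnegative, and $h_k(y_k)=h_{k+1}(y_{k+1})=0$. By convexity,
$$\min\{h_k(u(t)),h_{k+1}(u(t))\}\le\lambda(t)\qquad\text{on }[t_{k+1},t_k].\tag{8}$$

Take $t\in[0,t_1]$, $\mu\in[0,\frac12]$, and $b\in T$, and put $\Lambda=\lambda(t)+\mu\le1$. If $\Lambda>0$, then
$$\gamma_0(t)+\mu b=(1-\Lambda)u(t)+\Lambda b',\qquad b'=u(t)+\frac{\lambda(t)y_*+\mu b}{\Lambda}\in y_*+r\mathbb B .$$
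By (8), Lemma 4.2 applies to this point with one of the pairs $(y_k,x_k)$, or with $(0,\bar x)$ if $t=0$. If $\Lambda=0$ and $t>0$, the point is some $y_k$, where $\partial g(y_k)=\{x_k\}$. All these pairs form a bounded set. Hence, for some $R$,
$$\gamma_0(t)+\mu b\in U:=\{y\in\operatorname{int}D\mid |x|<R\text{ for all }x\in\partial g(y)\}\quad\text{unless }t=\mu=0.\tag{9}$$
The set $U$ is open, because $\partial g$ has closed graph and is locally bounded on $\operatorname{int}D$.

*Step 3: rounding the corners.* Fix a smooth function $\chi$, supported in $(-1,1)$ and equal to $1$ near $0$. Let $c\in(0,t_1)$ be one of the $t_k$, or the midpoint of two consecutive ones. The one-sided slopes of $\gamma_0$ at $c$ have the form $v+p_\pm$ with $p_\pm\in\ker\xi$. For $|t-c|\le\rho_c$ define
$$\gamma(t)=\gamma_0(t)-\chi\Big(\frac{t-c}{\rho_c}\Big)\big((t-c)p_\pm+\rho_c^2\,\bar b\big),$$
where the sign is that of $t-c$. Choose the radii $\rho_c>0$ so that these intervals are disjoint subsets of $(0,t_1)$, and so that $\gamma(t)+[0,\frac12]T\subset U$ on them. This is possible because $\gamma_0(c)+[0,\frac12]T$ is a compact subset of $U$.

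Elsewhere in $[0,t_1]$ let $\gamma=\gamma_0$. Put $\gamma(t)=tv$ for $t<0$, and continue the last affine piece beyond $t_1$.

The curve $\gamma$ is affine near each $c$. On the interval around $c$ it satisfies
$$|\gamma'-v|\le C(|p_+|+|p_-|+\rho_c),$$
with $C$ independent of $c$. The right side tends to $0$ with $c$. Thus $\gamma$ is $C^1$ on $\mathbb R$. Since $\xi(\gamma(t))=t$, the map
$$\Phi(y)=y+\gamma(\xi(y))-\xi(y)v$$
is a $C^1$ diffeomorphism, with inverse $y\mapsto y-\gamma(\xi(y))+\xi(y)v$.

Let $\Delta=t_1\operatorname{con}\{0,v,b_1,\dots,b_{n-1}\}$. As $\Phi(tv+\mu b)=\gamma(t)+\mu b$, it follows from (9) and the choice of the radii that $\Phi(\Delta)\subset U\cup\{0\}$. So $\Phi(\Delta)$ is admissible. Finally,
$$y_k=\Phi(t_kv+\rho_{t_k}^2\bar b)\in\operatorname{int}\Phi(\Delta)$$
for all large $k$, as required.

(c) $\Rightarrow$ (a): Fix $R$, and consider the pairs $(\bar y,\bar x)\in\operatorname{gph}\partial g$ with $|\bar y|,|\bar x|\le R$. By Lemma 4.3 there is a single $R'$ such that all the sets $K(\bar y,\bar x)$ lie in $R'\mathbb B$, and $|\nabla g|\le R'$ at their points of differentiability. By (c) and (H1), $g$ is strongly convex on all of them with the same constant. So (7) holds for all these pairs with a common $\kappa$.

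For two such pairs $(y,x)$ and $(y',x')$, we conclude that
$$|y-y'|\le\max\{1,2R\}\,\kappa^2|x-x'|.$$
Here (7) covers the case $|x-x'|<\kappa^{-2}$, and $|y-y'|\le2R$ covers the other case. By the equivalences recalled in Section 2, this gives (L). ∎

In (b), no modulus of continuity can be imposed in advance on the derivatives of the diffeomorphisms when $n\ge2$. The next theorem records this, along with what convex test sets do guarantee.

**Theorem 4.4**

(a) *Let $f$ be proper, lsc, and convex on $\mathbb R^n$, and suppose that $g$ passes the test on every compact convex set. Then $f$ is essentially differentiable, and $\nabla f$ is calm at every point of $\operatorname{int}\operatorname{dom}f$. The singular set is nowhere dense, and the distributional second derivatives of $f$ are locally integrable on $\operatorname{int}\operatorname{dom}f$. If $n=1$, then* (L) *holds.*

(b) *Let $n\ge2$, let $\omega$ be a modulus, and let $F\subset\mathbb R$ be nonempty, compact, and nowhere dense. There is a $C^1$ convex $f:\mathbb R^n\to\mathbb R$, with $\operatorname{dom}\partial g$ closed and convex, such that $g$ passes the test on every finite union of $\omega$-convex sets, while the singular set of $f$ is*
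$$F\times(-\infty,0]\times\mathbb R^{n-2}.$$
*On no neighborhood of a singular point does $\nabla f$ have modulus of continuity $O(\omega)$, or derivatives in $L^p$ for any $p>1$.*

**Proof.** (a) Assume $\operatorname{int}D\ne\emptyset$. Each $K(\bar y,\bar x)$ is convex and admissible, so (7) holds at every point of the graph, with $\kappa$ depending on the point. Taking $x=\bar x$ shows that $\partial f$ is at most single-valued. Then (7) is calmness of $\nabla f$.

Let $W$ be a closed ball in $\operatorname{int}\operatorname{dom}f$. The gradient is continuous and bounded on $W$, so calmness implies that the closed sets
$$\{x\in W\mid|\nabla f(x')-\nabla f(x)|\le k|x'-x|\text{ for all }x'\in W\},\qquad k=1,2,\dots,$$
cover $W$. By Baire's theorem one of them has interior points, and these are not singular. Hence the singular set is nowhere dense.

On each line with direction $v$, the function $v\cdot\nabla f$ is continuous and nondecreasing where defined, and has finite upper derivative everywhere. The singular part of its distributional derivative is concentrated where the symmetric derivative is infinite, and so it vanishes. By Fubini's theorem, the Radon measure $\partial_{vv}^2f$ is absolutely continuous. Polarization gives the same for all second derivatives.

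If $n=1$, curved simplices are intervals, and Theorem 4.1 applies.

(b) Regard the function of Example 3.2 as a function of the first two variables in $\mathbb R^n$. Its conjugate is infinite off the corresponding plane, so all admissible sets lie in that plane, and the stated properties carry over. ∎

Taking for $F$ a Cantor set of positive length gives a singular set of positive measure. Taking $\omega(s)=1/\log(1/s)$ near $0$ gives one function that passes the test on all $C^{1,\alpha}$ diffeomorphic images of compact convex sets, for every $\alpha>0$, although its gradient is not locally Hölder continuous.

We turn to convex sets that need not be admissible. In [7], $g$ is called *essentially locally strongly convex* when it is strongly convex on each compact convex subset of $\operatorname{dom}\partial g$. Corollary 4.3 there derives (L) from this property under the assumption that $\operatorname{dom}\partial g$ is convex. That assumption can be dropped.

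**Corollary 4.5** *If $g$ is essentially locally strongly convex, then $f$ has property* (L).

**Proof.** Assume $\operatorname{int}D\ne\emptyset$. If (L) fails, then so does Theorem 4.1(c). We obtain $y_k\in\operatorname{int}D$ converging to some $\bar y\in\operatorname{dom}\partial g$, with the least eigenvalue of $Hg(y_k)$ tending to $0$. Choose closed balls $B_k\subset\operatorname{int}D$ centered at $y_k$, with radii tending to $0$. The convex hull of $\{\bar y\}\cup\bigcup_kB_k$ is compact and lies in $\{\bar y\}\cup\operatorname{int}D\subset\operatorname{dom}\partial g$. By (H2), $g$ is not strongly convex on it. ∎

The converse fails by [7, Example 3.4]. Our last result identifies exactly what (L) implies on a compact convex subset of $\operatorname{dom}\partial g$, when one extra dimension is allowed. Restriction of $g$ is dual to partial minimization of $f$, so this is related to Kiselman's study of the smoothness of shadows of convex bodies [8].

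**Proposition 4.6** *Let $K\subset\mathbb R^m$ be nonempty, compact, and convex, and let $\psi:K\to\mathbb R$. These conditions are equivalent:*

(a) *there is a proper, lsc, convex $f$ on $\mathbb R^{m+1}$ with property* (L) *such that $K\times\{0\}\subset\operatorname{dom}\partial g$ and $g(y,0)=\psi(y)$ on $K$;*

(b) *for each $y\in K$ there are $x\in\mathbb R^m$ and $\sigma>0$, both depending on $y$, such that*
$$\psi(y')\ge\psi(y)+x\cdot(y'-y)+\tfrac12\sigma|y'-y|^2\qquad\text{for all }y'\in K.$$

**Proof.** (a) $\Rightarrow$ (b): We use the computation from [7, Theorem 4.1] at a single base point. Let $Y\in K\times\{0\}$ and $X\in\partial g(Y)$. There are $\rho,\varepsilon>0$ with $f(X+u)\le f(X)+Y\cdot u+\frac12\rho|u|^2$ for $|u|\le\varepsilon$. For such $u$ and any $Y'\in K\times\{0\}$, Fenchel's inequality gives
$$g(Y')\ge g(Y)+X\cdot(Y'-Y)+u\cdot(Y'-Y)-\tfrac12\rho|u|^2 .$$
Take $u=\sigma(Y'-Y)$, where $0<\sigma\le1/\rho$ and $\sigma\operatorname{diam}K\le\varepsilon$.

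(b) $\Rightarrow$ (a): Let $\psi_k$ be the supremum on $K$ of the quadratic functions with Hessian $I/k$ that are at most $\psi$ on $K$. Since $\psi$ is bounded below, $\psi_k$ is finite, lsc, and strongly convex with constant $1/k$. By (b), each $y\in K$ has an index $k$ for which one of these quadratics equals $\psi$ at $y$. On $K\times[0,\infty)$ put
$$g_k(y,s)=\psi_k(y)-ks+\tfrac12s^2,\qquad g=\sup_{k\ge1}g_k .$$
Let $g=\infty$ elsewhere, and let $f=g^*$. The function $g$ is proper, lsc, and convex, with domain $K\times[0,\infty)$, and $g(y,0)=\psi(y)$. At each $(y,0)$ it is touched from below by a convex quadratic, so it has a subgradient there.

We verify Theorem 4.1(c). Let $(y,s)\in\operatorname{ri}D$ be a point of twice differentiability, with the point and its gradient bounded in norm by $R$. Since $s>0$ and $\psi_k\le\psi$, the supremum defining $g(y,s)$ is attained at some $k$. As $g_k$ touches $g$ from below there, we get $\partial g/\partial s=s-k$ and $Hg(y,s)\succeq I/k$. The first relation gives $k\le2R$. Hence $Hg(y,s)\succeq I/(2R)$, and (L) follows. ∎

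For example, let $\psi$ be the $C^{1,1}$ function on $[0,1]$ with $\psi(0)=\psi'(0)=0$, with $\psi''=1/k$ on $(2^{-k},3\cdot2^{-k-1})$ for $k\ge1$, and with $\psi''=1$ almost everywhere else. Condition (b) holds at $0$ because $\psi'(y)\ge y/3$. It holds at every other point because $\psi$ is strongly convex near that point. Yet $\psi$ is not strongly convex on $[0,1]$. Thus, already in the plane, (L) does not imply strong convexity of $f^*$ even on the line segments contained in $\operatorname{dom}\partial f^*$.
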